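# Sharp Bounds for Finite Termination of Conjugate Direction Methods in Interval-Valued Multiobjective Optimization with Strictly Convex Quadratic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hestenes–Stiefel method minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps. This article finds the counterpart of that theorem for interval-valued multiobjective optimization problems whose $m$ objectives are each spanned by two strictly convex quadratics with condition numbers at most $\kappa$. We construct an algorithm that, in exact arithmetic, passes from any noncritical starting point to an exact critical point which strictly improves every objective. This point is an effective solution if the endpoints do not cross, and a locally effective one in general. Besides small nonnegative least squares problems, the algorithm needs $\log_2\log_2\kappa+O(m)$ conjugate direction sweeps, each consisting of at most $n$ steps with one weighted sum of the Hessians. No common conjugate basis is assumed. Both terms are necessary: a deterministic method that works in all dimensions and accesses the Hessians through products and weighted linear systems must use $K=\Omega(m+\log\log\kappa)$ different weight vectors, provided that $\kappa\ge5$ and its number of queries is polynomial in $K$. Moreover, for fixed $n\ge2$ and $m$, the task takes $\Theta(\log\log\kappa)$ arithmetic operations, square roots and comparisons. Hence, no descent method built from these operations has a termination bound depending on $n$ and $m$ alone.

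**Keywords:** Hestenes–Stiefel method; conjugate direction method; finite termination; interval-valued optimization; multiobjective optimization; lower complexity bounds

**MSC:** 90C29; 90C20; 65G40; 65K05; 68Q17

## 1. Introduction

A multiobjective optimization problem (MOP, in short) asks for points at which no objective can be improved without worsening another (see [1]). Descent methods for MOPs, such as that of Fliege and Svaiter [2], need no prescribed weights and return a point that is at least as good as the starting point in every objective. Minimizing a fixed weighted sum gives no such guarantee.

When the objective values are only known to lie in intervals, one obtains an interval-valued multiobjective optimization problem (IVMOP, in short). Intervals are usually compared through their endpoints, following Ishibuchi and Tanaka [3], and differentiated in the generalized Hukuhara (gH, in short) sense [4]. In this framework, Upadhyay et al. [5] developed Newton's method, Pandey et al. [6] proposed a Hestenes–Stiefel-type conjugate direction algorithm, and Mondal et al. [7,8] studied several nonlinear conjugate gradient methods. The corresponding theory for MOPs was initiated by Lucambio Pérez and Prudente [9,10].

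These works establish convergence in the limit. However, the characteristic property of conjugate directions is the theorem of Hestenes and Stiefel [11]: on a strictly convex quadratic, the method stops at the exact solution after at most $n$ steps, whatever the data. Fukuda et al. [12] obtained finite termination for quadratic MOPs from a basis that is conjugate for all the Hessians at once, and an interval-valued counterpart appears in [13]. Such a basis generally does not exist for three or more matrices, and He and Liu [14] recently singled out conjugacy for several quadratic objectives as a fundamental open challenge. Methods for quadratically constrained problems, including Ye's $\log\log(1/\epsilon)$ method for one constraint [15], give approximate solutions. We are not aware of any result that determines the cost of stopping exactly at a solution which improves on the starting point.

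Motivated by [6,11,12], we determine this cost for $m$ interval objectives spanned by strictly convex quadratics with condition numbers at most $\kappa$. Arithmetic is exact throughout. There are three main results.

Firstly, $\log_2\log_2\kappa+O(m)$ sweeps of at most $n$ conjugate direction steps suffice, together with nonnegative least squares problems in $2m$ variables (Theorem 3). The bound involves no tolerance and no nondegeneracy assumption, and it does not depend on how close the starting point is to the solution set. Secondly, every method based on arithmetic operations, square roots and comparisons needs $\Omega(\log\log\kappa)$ of them, even for one interval objective in two variables with diagonal Hessians (Theorem 4). Thus, the literal analogue of the Hestenes–Stiefel theorem is false for such descent methods. Thirdly, the order $m+\log\log\kappa$ is optimal for the number $K$ of weighted Hessians used by deterministic black-box methods that work in all dimensions, when $\kappa\ge5$ and the number of queries is polynomial in $K$ (Theorem 5). The results also apply to real-valued MOPs, with the endpoint functions as objectives.

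Several tools are borrowed. The sweeps are a form of the block conjugate gradient and band Lanczos methods [16,17]. The first stage of the algorithm uses a contraction in Hilbert's projective metric [18], in the spirit of the Lewis weight iteration of Cohen and Peng [19]. The second stage is standard path-following [20] towards the Nash bargaining solution [21]. Resisting oracles go back to Nemirovski and Yudin [22], and doubly logarithmic lower bounds for root finding were proved by Renegar [23]. The new ingredients are the weight iteration (Lemma 3), the passage from an approximate to an exact solution (Lemma 5), and the hard instances.

Section 2 collects the notation and the cited results. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 contains two examples, and Section 6 concludes.

## 2. Preliminaries

We write $\mathscr I_p:=\{1,\dots,p\}$ and denote the unit simplex of $\mathbb R^p$ by $\Delta_p$. Products and quotients of vectors are taken componentwise. For a positive vector $a$, let $\operatorname{spr}(a):=\max_i a_i/\min_i a_i$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

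For $a,b\in\mathbb R$, let $[a\vee b]:=[\min\{a,b\},\max\{a,b\}]$. We write $[a,b]\le_{LU}[a',b']$ if $a\le a'$ and $b\le b'$, and use $<_{LU}$ if both inequalities are strict. The componentwise versions for $m$-tuples of intervals are denoted by $\preceq_m$ and $\prec_m$. The next two definitions follow [4,6].

**Definition 1.** *The gH-difference is $[a,b]\ominus_{gH}[a',b']:=[a-a'\vee b-b']$. The gH-directional derivative of an interval-valued function $\mathcal G$ is*
$$D_{gH}\mathcal G(u,d):=\lim_{t\to0^+}\frac{\mathcal G(u+td)\ominus_{gH}\mathcal G(u)}{t}.$$

**Definition 2.** *Let $\mathcal H=(\mathcal H_1,\dots,\mathcal H_m)$ have interval-valued components. A point $u$ is critical if no $d$ satisfies $D_{gH}\mathcal H_k(u,d)<_{LU}[0,0]$ for all $k$. It is an effective solution if no $v$ satisfies $\mathcal H(v)\preceq_m\mathcal H(u)$ and $\mathcal H(v)\ne\mathcal H(u)$. It is locally effective if some neighborhood of $u$ contains no such $v$.*

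We use the following facts on self-concordant barriers (see [20], Sections 4.1 and 4.2).

**Theorem 1.** *Let $q_1,\dots,q_p$ be strictly convex quadratics such that $\Omega:=\{u:q_i(u)<0,\ i\in\mathscr I_p\}$ is nonempty. Put $\Psi:=-\sum_i\ln(-q_i)$, $G(u):=\nabla^2\Psi(u)$ and $\|v\|_u^*:=\langle G(u)^{-1}v,v\rangle^{1/2}$. For every $u\in\Omega$, the following hold:*

*(i) $\|\nabla\Psi(u)\|_u^*\le\sqrt p$.*

*(ii) If $\langle G(u)v,v\rangle<1$, then $u+v\in\Omega$.*

*(iii) If $a\in\mathbb R^n$ and $\delta:=\|\nabla\Psi(u)-a\|_u^*<1$, then $u^+:=u-G(u)^{-1}(\nabla\Psi(u)-a)$ lies in $\Omega$, and $\|\nabla\Psi(u^+)-a\|_{u^+}^*\le\delta^2/(1-\delta)^2$.*

We also need the theorems of Bézout [24] and Schottky [25].

**Theorem 2.** *(i) A system of $j$ polynomial equations in $j$ complex unknowns has at most as many isolated solutions as the product of the degrees.*

*(ii) There is an absolute constant $C$ such that every holomorphic function $\varphi$ on the unit disc that omits $0$ and $1$ and has $|\varphi(0)|\le1$ satisfies $|\varphi(s)|\le C$ for $|s|\le1/2$.*

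The next lemma is the block form of the Hestenes–Stiefel theorem (see [16,17]). We include its short proof.

**Lemma 1.** *Let $A$ be symmetric positive definite and $v_1,\dots,v_\ell\in\mathbb R^n$. Then all the vectors $A^{-1}v_i$ can be computed with at most $n$ products with $A$, $O(\ell n(n+\ell))$ further operations, and $O(\ell)$ stored vectors.*

**Proof.** Place $v_1,\dots,v_\ell$ in a queue. Repeatedly remove the first vector and subtract its $A$-orthogonal projection onto the directions $w_1,\dots,w_j$ found so far. If the remainder is nonzero, call it $w_{j+1}$ and append $Aw_{j+1}$ to the queue. At most $n$ directions arise. When the queue is empty, their span contains every $v_i$ and is invariant under $A$. Hence,
$$A^{-1}v_i=\sum_j\frac{\langle v_i,w_j\rangle}{\langle Aw_j,w_j\rangle}\,w_j,$$
and these sums can be accumulated during the process.

The queue never holds more than $\ell$ vectors. Therefore, at most $j+\ell-1$ directions exist when $Aw_j$ is removed, and $Aw_j$ is a combination of directions of index at most $j+\ell$. It follows that $\langle Aw_j,Aw_i\rangle=0$ for $i<j-\ell$. Thus, only the last $2\ell$ directions and their images under $A$ are needed. □

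## 3. A Finitely Terminating Conjugate Direction Method for IVMOP

In this section, we construct the algorithm and bound its number of steps. Let $p:=2m$, and consider the problem
$$\text{(IVMOP)}\qquad\text{Minimize }\ \mathcal H(u):=(\mathcal H_1(u),\dots,\mathcal H_m(u)),\quad u\in\mathbb R^n,$$
where
$$\mathcal H_k:=[f_{2k-1}\vee f_{2k}],\qquad f_i(u):=c_i+\langle g_i,u\rangle+\tfrac12\langle A_iu,u\rangle .$$
Each $A_i$ is symmetric positive definite with condition number at most $\kappa$, where $\kappa\ge2$. The problem is called *ordered* if $f_{2k-1}\le f_{2k}$ on $\mathbb R^n$ for all $k$. After a translation, the starting point is the origin. We put $q_i:=f_i-c_i$ and, for nonzero $\lambda\ge0$,
$$A_\lambda:=\sum_i\lambda_iA_i,\qquad\|x\|_\lambda:=\langle A_\lambda x,x\rangle^{1/2},\qquad u(\lambda):=-A_\lambda^{-1}\sum_i\lambda_ig_i .$$
Every $A_\lambda$ also has condition number at most $\kappa$.

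**Lemma 2.** *(i) The critical points are the points $u(\lambda)$, $\lambda\in\Delta_p$.*

*(ii) If $u$ is critical and $f_i(v)\le f_i(u)$ for all $i$, then $v=u$.*

*(iii) A point is critical if and only if it is locally effective. If the problem is ordered, every critical point is effective.*

**Proof.** Whether or not $f_{2k-1}(u)=f_{2k}(u)$, Definition 1 gives
$$D_{gH}\mathcal H_k(u,d)=[\langle\nabla f_{2k-1}(u),d\rangle\vee\langle\nabla f_{2k}(u),d\rangle].$$
By Gordan's alternative, $u$ is critical exactly when $\sum_i\lambda_i\nabla f_i(u)=0$ for some $\lambda\in\Delta_p$. This proves (i). Part (ii) follows because $\sum_i\lambda_if_i$ has a unique minimizer.

At a noncritical point, a short step strictly decreases every $f_i$, so the point is not locally effective. Conversely, for $v$ near $u$, the relation $\mathcal H_k(v)\le_{LU}\mathcal H_k(u)$ implies $f_i(v)\le f_i(u)$ for $i=2k-1,2k$. Indeed, if the two values differ at $u$, their order persists near $u$; if they agree, it suffices to compare the upper endpoints. For an ordered problem, the implication holds for all $v$. Now apply (ii). □

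**Definition 3.** *A terminal point is a critical point $u^*$ such that $f_i(u^*)\le f_i(0)$ for all $i\in\mathscr I_p$.*

For an ordered problem, the terminal points are exactly the effective solutions with $\mathcal H(u^*)\preceq_m\mathcal H(0)$. Any descent method that stops at a critical point of such a problem therefore computes a terminal point.

**Remark 1.** The safeguarded parameter in Equation (9) of [6] does not produce conjugate directions. Let $\Phi(u,w):=\max_i\langle\nabla f_i(u),w\rangle$, and let $d_s$ minimize $\Phi(u^{(s)},\cdot)+\frac12\|\cdot\|^2$. Then $\Phi(u^{(s)},d_s)=-\|d_s\|^2$ and $\Phi(u^{(s)},w)\ge-\|d_s\|\|w\|$. If the previous direction was $d_{s-1}$, the quotient in that equation is
$$\frac{\|d_s\|^2-\|d_{s-1}\|^2}{\Phi(u^{(s)},d_{s-1})+\|d_{s-1}\|^2}.$$
It is replaced by zero when $\|d_s\|>\|d_{s-1}\|$, and otherwise it is nonpositive or undefined. Since the parameter is kept nonnegative, it vanishes at every iteration, and the method coincides with steepest descent.

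We use directions that are conjugate for one weighted Hessian at a time. A *sweep* is one application of Lemma 1 to a matrix $A_\lambda$, $\lambda>0$, with at most $p+1$ right-hand sides.

The first stage finds weights of the right orders of magnitude. Let $\mathcal C:=\{x:\langle g_j,x\rangle\le0,\ j\in\mathscr I_p\}$. For $\lambda>0$, define
$$T_i(\lambda):=\max\{-\langle g_i,x\rangle:\ x\in\mathcal C,\ \|x\|_\lambda\le1\},\qquad i\in\mathscr I_p.\tag{1}$$
Each function is then reweighted by the reciprocal of this slope:
$$\lambda^{(0)}:=(1,\dots,1),\qquad\lambda^{(s+1)}:=1/T(\lambda^{(s)}).\tag{2}$$

**Lemma 3.** *(i) The values $T_i(\lambda)$ and maximizers $x_i$ in (1) are obtained from one sweep and $p$ nonnegative least squares problems in $p$ variables.*

*(ii) For any $\lambda>0$, the origin is critical if and only if $T_i(\lambda)=0$ for some $i$.*

*(iii) If the origin is noncritical, then $\rho_s:=\operatorname{spr}(\lambda^{(s)}T(\lambda^{(s)}))$ satisfies $\rho_s\le\kappa^{2^{1-s}}$ for all $s\ge1$.*

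**Proof.** (i) One sweep gives all the vectors $A_\lambda^{-1}g_j$. Minimize $\langle A_\lambda^{-1}v,v\rangle$ over $v=g_i+\sum_j\alpha_jg_j$ with $\alpha\ge0$, and put $z:=-A_\lambda^{-1}v$ at the minimizer. The optimality conditions state that $z\in\mathcal C$ and $\alpha_j\langle g_j,z\rangle=0$ for all $j$. Hence, $-\langle g_i,z\rangle=\|z\|_\lambda^2$. For $x\in\mathcal C$, we have $-\langle g_i,x\rangle\le-\langle v,x\rangle\le\|z\|_\lambda\|x\|_\lambda$. Thus, $T_i(\lambda)=\|z\|_\lambda$, and we may take $x_i=z/\|z\|_\lambda$, or $x_i=0$ if $z=0$.

(ii) A direction $d$ with $\langle g_j,d\rangle<0$ for all $j$ makes every $T_i(\lambda)$ positive. Conversely, if every $T_i(\lambda)$ is positive, then $\sum_ix_i$ is such a direction.

(iii) If $aA_\lambda\preceq A_{\lambda'}\preceq bA_\lambda$ with $a>0$, then $b^{-1/2}T(\lambda)\le T(\lambda')\le a^{-1/2}T(\lambda)$. We can achieve $b/a=\operatorname{spr}(\lambda'/\lambda)$ by comparing the weights, and $b/a\le\kappa^2$ by comparing the extreme eigenvalues. Therefore,
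$$\operatorname{spr}\big(T(\lambda')/T(\lambda)\big)\le\min\{\kappa,\ \operatorname{spr}(\lambda'/\lambda)^{1/2}\}.$$
By (2), $\rho_s=\operatorname{spr}(T(\lambda^{(s)})/T(\lambda^{(s-1)}))$ and $\rho_{s-1}=\operatorname{spr}(\lambda^{(s)}/\lambda^{(s-1)})$. Hence, $\rho_s\le\min\{\kappa,\rho_{s-1}^{1/2}\}$ for $s\ge1$. □

The second stage computes an almost central point of $\Omega=\{u:q_i(u)<0,\ i\in\mathscr I_p\}$. Suppose that $\operatorname{spr}(\lambda T(\lambda))\le2$. Multiplying $\lambda$ by $t>0$ multiplies $T_i$ and $x_i$ by $t^{-1/2}$, so we can arrange, without a new sweep, that
$$1\le\lambda_iT_i(\lambda)\le2,\qquad i\in\mathscr I_p.\tag{3}$$
Let $N_1:=\lceil8\sqrt p\ln(216p^4)\rceil$ and $N_2:=\lceil\log_2(p+2)\rceil$. Put $t_j:=(1-\frac1{8\sqrt p})^j$ for $j\le N_1$, and $t_j:=0$ afterwards. In the notation of Theorem 1, define
$$y_0:=p^{-2}\sum_ix_i,\qquad y_{j+1}:=y_j-G(y_j)^{-1}\big(\nabla\Psi(y_j)-t_{j+1}\nabla\Psi(y_0)\big).\tag{4}$$
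For $y\in\Omega$, we have
$$\nabla\Psi(y)=\sum_ih_i,\quad G(y)=A_\mu+\sum_ih_ih_i^{T},\quad\text{where }\ \mu_i:=-\frac1{q_i(y)},\ \ h_i:=\mu_i\nabla q_i(y).\tag{5}$$
By the Woodbury formula, each step of (4) takes one sweep.

**Lemma 4.** *If (3) holds, then all the points (4) lie in $\Omega$, and $y:=y_{N_1+N_2}$ satisfies*
$$\|\nabla\Psi(y)\|_y^*\le\nu:=2^{-p-3}.\tag{6}$$

**Proof.** Since every $x_j$ lies in $\mathcal C$, we have $\lambda_i\langle g_i,y_0\rangle\le-p^{-2}$. Also, $\|y_0\|_\lambda\le1/p$. Hence, $\lambda_iq_i(y_0)\le-1/(2p^2)$, and $y_0\in\Omega$.

Let $b:=\nabla\Psi(y_0)$ and $u\in\Omega$. Then $u\in\mathcal C$, so $0\le-\lambda_i\langle g_i,u\rangle\le2\|u\|_\lambda$. The inequality $\sum_i\lambda_iq_i(u)<0$ now gives $\|u\|_\lambda\le4p$. Consequently,
$$\lambda_i|\langle\nabla q_i(y_0),u\rangle|\le(2+\|y_0\|_\lambda)\|u\|_\lambda\le12p,$$
and (5) yields $|\langle b,u\rangle|\le24p^4$. Applying this to the points $u\pm v$ of Theorem 1(ii), we get $\|b\|_u^*\le24p^4$ throughout $\Omega$.

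We claim that $\|\nabla\Psi(y_j)-t_jb\|_{y_j}^*\le1/9$ for $j\le N_1$. This is clear for $j=0$. If it holds for some $j<N_1$, then $t_j\|b\|_{y_j}^*\le\sqrt p+1/9$ by Theorem 1(i). Thus,
$$\|\nabla\Psi(y_j)-t_{j+1}b\|_{y_j}^*\le\frac19+\frac{\sqrt p+1/9}{8\sqrt p}\le\frac14,$$
and Theorem 1(iii) proves the claim for $j+1$.

Put $\delta_j:=\|\nabla\Psi(y_j)\|_{y_j}^*$. Since $t_{N_1}\le1/(216p^4)$, we have $\delta_{N_1}\le2/9<1/4$. From then on, $2\delta_{j+1}\le(2\delta_j)^2$ by Theorem 1(iii). This gives (6). □

The third stage moves $y$ onto the critical set. The difficulty is that the vectors $h_i$ can be arbitrarily long, so a very small displacement may destroy the decrease achieved at $y$. We first forbid motion along the long gradients, and then lift these restrictions one at a time while correcting the weights.

Let $y$ satisfy (6), and let $\mu,h_i$ be given by (5). Apply the Gram–Schmidt process with pivoting to $h_1,\dots,h_p$ in the inner product $\langle A_\mu^{-1}\cdot,\cdot\rangle$. That is, at step $j$ select a vector farthest from the span of those already selected, call its distance $\sigma_j$, and continue as long as this distance exceeds $1$. Renumber so that the selected vectors are $h_1,\dots,h_r$, where $0\le r\le p$, and put $\sigma_{r+1}:=1$. Then $\sigma_1\ge\dots\ge\sigma_{r+1}$, and
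$$\operatorname{dist}\big(h_i,\operatorname{span}\{h_1,\dots,h_j\}\big)\le\sigma_{j+1},\qquad i\in\mathscr I_p,\ \ 0\le j\le r.\tag{7}$$

Let $C(\omega):=\sum_i\omega_i\mu_iA_i$, $w:=-G(y)^{-1}\nabla\Psi(y)$ and $\omega_i^{(r)}:=1+\langle h_i,w\rangle$. For $j=r,\dots,0$, find $z_j\in\mathbb R^n$ and $\delta^{(j)}\in\mathbb R^p$, with $\delta_i^{(j)}=0$ for $i>j$, such that
$$C(\omega^{(j)})z_j+\sum_i\big(\omega_i^{(j)}+\delta_i^{(j)}\big)h_i=0,\qquad\langle h_i,z_j\rangle=0\quad(1\le i\le j),\tag{8}$$
and put $\omega^{(j-1)}:=\omega^{(j)}+\delta^{(j)}$. If $\omega^{(j)}>0$, then (8) has a unique solution, obtained from one sweep and a positive definite system of order $j$.

**Lemma 5.** *All the weights $\omega_i^{(j)}$ lie in $[1/2,3/2]$. The point $u^*:=y+z_0$ equals $u(\omega^{(0)}\mu)$ and satisfies*
$$-\tfrac76\le\mu_iq_i(u^*)\le-\tfrac56,\qquad i\in\mathscr I_p.\tag{9}$$

**Proof.** The construction is invariant under linear changes of variables, so we assume that $A_\mu=I$. Then $\|C(\delta)\|\le\|\delta\|_\infty$ for every $\delta\in\mathbb R^p$. Put $z_{r+1}:=0$ and
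$$e_j:=C(\omega^{(j)})z_{j+1}+\sum_i\omega_i^{(j)}h_i.$$
We prove by downward induction that
$$\max_i|\omega_i^{(j)}-1|\le\tfrac12,\qquad\|e_j\|\le2^{j-r}\nu.\tag{10}$$
By (5) and (6), we have $e_r=-w$ and $\|w\|^2+\sum_i\langle h_i,w\rangle^2\le\nu^2$. Hence, $|\omega_i^{(r)}-1|\le\nu$, and (10) holds for $j=r$.

Assume (10) for the indices $r,\dots,j$. Write $C:=C(\omega^{(j)})$ and $v:=\sum_i\delta_i^{(j)}h_i$. Then $\frac12I\preceq C\preceq\frac32I$, and (8) gives
$$C(z_j-z_{j+1})+v=-e_j,\qquad\langle v,z_j-z_{j+1}\rangle=0.$$
Taking inner products with $z_j-z_{j+1}$ and with $C^{-1}v$, we obtain $\frac12\|z_j-z_{j+1}\|\le\|e_j\|$ and $\langle C^{-1}v,v\rangle\le\langle C^{-1}e_j,e_j\rangle$. Therefore,
$$\|z_j-z_{j+1}\|\le2\|e_j\|,\qquad\|v\|\le2\|e_j\|,\qquad\|z_j\|\le2\sum_{l=j}^r\|e_l\|\le4\nu.\tag{11}$$

Let $j\ge1$ and $i\le j$. The component of $h_l$ along the $i$-th Gram–Schmidt unit vector is zero for $l<i$, equals $\sigma_i$ for $l=i$, and has modulus at most $\sigma_i$ for $l>i$. Hence,
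$$|\delta_i^{(j)}|\le\frac{\|v\|}{\sigma_j}+\sum_{l>i}|\delta_l^{(j)}|,$$
so $\|\delta^{(j)}\|_\infty\le2^{j-1}\|v\|/\sigma_j\le2^p\|e_j\|/\sigma_j$. Summing the corrections made so far, we get
$$|\omega_i^{(j-1)}-1|\le\nu+2^{p+1}\nu\le\tfrac12,\qquad i\in\mathscr I_p.$$
Moreover, (8) gives $e_{j-1}=C(\delta^{(j)})z_j$. Thus,
$$\|e_{j-1}\|\le\frac{2^{p+2}\nu}{\sigma_j}\|e_j\|=\frac{\|e_j\|}{2\sigma_j},\tag{12}$$
which completes the induction.

For $j=0$, Equation (8) reads $\sum_i\omega_i^{(0)}\mu_i\nabla q_i(u^*)=0$, so $u^*=u(\omega^{(0)}\mu)$. Finally, $z_j-z_{j+1}$ is orthogonal to $h_1,\dots,h_j$. By (7), (11) and (12),
$$|\langle h_i,z_0\rangle|\le\sum_{j=0}^r2\sigma_{j+1}\|e_j\|\le2\nu+\sum_{j=1}^r\|e_j\|\le4\nu .$$
Since $\mu_iq_i(u^*)=-1+\langle h_i,z_0\rangle+\frac12\mu_i\langle A_iz_0,z_0\rangle$ and $\nu\le1/32$, we conclude that $|\mu_iq_i(u^*)+1|\le4\nu+8\nu^2<1/6$. □

The three stages form the following algorithm, which does not need to know $\kappa$.

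**Algorithm 1** Finitely Terminating Conjugate Direction Algorithm for IVMOP

1. Set $\lambda:=(1,\dots,1)$.
2. Compute $T(\lambda)$ and the maximizers in (1). If some $T_i(\lambda)=0$, return $u^*:=0$.
3. If $\operatorname{spr}(\lambda T(\lambda))>2$, set $\lambda:=1/T(\lambda)$ and go to Step 2.
4. Rescale to obtain (3), and compute $y:=y_{N_1+N_2}$ from (4).
5. Order the vectors $h_i$ by pivoting, solve (8) for $j=r,\dots,0$, and return $u^*:=y+z_0$.

**Theorem 3.** *In exact arithmetic, Algorithm 1 returns a terminal point $u^*$ of (IVMOP) after at most*
$$\log_2\log_2\kappa+2m+O\big(\sqrt m\,\log(2m)\big)$$
*sweeps, each of at most $n$ conjugate direction steps. It solves at most $2m(\log_2\log_2\kappa+3)$ nonnegative least squares problems in $2m$ variables and uses $O(mn+m^2)$ working storage. The point $u^*$ is locally effective, and it is effective if the problem is ordered. If the origin is noncritical, the following also hold:*

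*(i) $\mathcal H(u^*)\prec_m\mathcal H(0)$.*

*(ii) If $f_l(u)\le f_l(0)$ for all $l$, then $f_i(0)-f_i(u^*)\ge\frac1{10m}\big(f_i(0)-f_i(u)\big)$ for all $i$.*

*(iii) For $0<\gamma\le\frac1{20m}$, the unit step along $u^*$ satisfies the Armijo-like rule of [6]:*
$$\mathcal H_k(u^*)\ominus_{gH}\mathcal H_k(0)\le_{LU}\gamma\,D_{gH}\mathcal H_k(0,u^*),\qquad k\in\mathscr I_m.$$

**Proof.** By Lemma 3, a critical origin is recognized at once, and otherwise Step 2 is executed at most $\log_2\log_2\kappa+3$ times. Step 4 takes $N_1+N_2$ sweeps. Step 5 takes one sweep for $w$ and the pivoting, and at most $p+1$ sweeps for (8). Only $O(p)$ vectors and $O(p^2)$ scalars are kept. By Lemmas 4 and 5, $u^*$ is critical and $q_i(u^*)<0$ for all $i$. This gives (i), and Lemma 2 gives the assertions on effectiveness.

The point $u^*$ minimizes $F:=\sum_i\omega_i^{(0)}\mu_iq_i$. Hence, by (9),
$$\tfrac12\langle C(\omega^{(0)})u^*,u^*\rangle=-F(u^*)\le\tfrac74p.\tag{13}$$
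For $u$ as in (ii), we obtain $-\mu_iq_i(u)\le-2F(u)\le\frac72p\le\frac{21}5p\,\mu_i|q_i(u^*)|$. This proves (ii).

Similarly, (13) gives $\frac12\langle A_iu^*,u^*\rangle\le\frac{21}5p\,|q_i(u^*)|$. Since $p\ge2$, it follows that $q_i(u^*)\le\langle g_i,u^*\rangle/(5p)<0$. Let $\alpha:=q_{2k-1}(u^*)$ and $\beta:=q_{2k}(u^*)$. The endpoints of $\mathcal H_k(u^*)\ominus_{gH}\mathcal H_k(0)$ have sum $\alpha+\beta$, and neither exceeds $\max\{\alpha,\beta\}$. As $\alpha,\beta<0$,
$$\mathcal H_k(u^*)\ominus_{gH}\mathcal H_k(0)\le_{LU}\tfrac12[\alpha\vee\beta]\le_{LU}\tfrac1{10p}D_{gH}\mathcal H_k(0,u^*),$$
which proves (iii). □

**Remark 2.** The least squares problems are of the same kind as the direction subproblem of [2,6]. An active set method [26] solves each of them exactly in a number of operations bounded in terms of $m$. Hence, for fixed $n$ and $m$, Algorithm 1 performs $O(1+\log_2\log_2\kappa)$ arithmetic operations, square roots and comparisons. Its intermediate points need not improve monotonically; the descent step is the one from $0$ to $u^*$.

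## 4. Lower Bounds for Finite Termination

In this section, we show that neither $\log\log\kappa$ nor $m$ can be removed from Theorem 3.

We specify instances by listing the functions $f_i$. In each family below, the vectors $g_i$ are fixed, $c_i=0$, and the eigenvalues of all the $A_i$ lie in a fixed interval $[a,b]$ with $a>0$. Replacing $f_{2k}$ by $\frac{b+1}af_{2k}+c$, for a fixed large $c$, makes every member of the family ordered. It changes neither the condition numbers nor the terminal points. We perform this replacement tacitly. When only $f_1$ and $f_2$ are listed, all $m$ interval objectives are equal.

Let $Q\ge0$ be an integer, $P:=64(Q+1)$, $0<\theta\le1$ and $a_j,b_j\ge0$. Let $z,x_0,\dots,x_Q$ be some of the coordinates of $u$ in an orthonormal basis, and put
$$\begin{aligned}f_1(u)&:=-x_0+z^2+\sum_{j=1}^Qa_j(x_{j-1}+x_j)^2+\frac{\|u\|^2}P,\\ f_2(u)&:=-z+\theta^{-3}x_Q^2+\sum_{j=1}^Qb_j(x_{j-1}-x_j)^2+\frac{\|u\|^2}P.\end{aligned}\tag{14}$$

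**Lemma 6.** *Suppose that, for every $j$, one of the numbers $a_j\theta^2$ and $b_j\theta^3$ is at least $P$ and the other is at most $1/P$. Then every terminal point of (14) satisfies $\theta/256\le z\le2\theta$.*

**Proof.** Write $z=\theta\zeta$ and $x_j=\theta^2\xi_j$. The inequalities $f_1,f_2\le0$ imply
$$\zeta^2+\sum_ja_j\theta^2(\xi_{j-1}+\xi_j)^2\le\xi_0,\qquad\xi_Q^2+\sum_jb_j\theta^3(\xi_{j-1}-\xi_j)^2\le\zeta .$$
Hence, $\sum_j(|\xi_{j-1}|-|\xi_j|)^2\le(\xi_0+\zeta)/P$. By the Cauchy–Schwarz inequality,
$$0\le\zeta\le\sqrt{\xi_0},\qquad\xi_0\le\sqrt\zeta+\tfrac18\sqrt{\xi_0+\zeta}.\tag{15}$$
Thus, $S:=\max\{\xi_0,\zeta\}$ satisfies $S\le2\sqrt S$, which gives $S\le4$ and $\zeta\le2$.

Next, consider the point with $\zeta=\xi_0=1/2$, $\xi_j=\pm1/2$, and all other coordinates zero. Choose the signs so that, for each $j$, the term with the large coefficient vanishes. At this point, both $f_1/\theta^2$ and $f_2/\theta$ are at most
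$$-\frac14+\frac QP+\frac{Q+2}{4P}<-\frac18.$$
By Lemma 2(ii), a terminal point has $f_1\le-\theta^2/8$ or $f_2\le-\theta/8$. Hence, it has $\xi_0\ge1/8$ or $\zeta\ge1/8$. If $\zeta<1/8\le\xi_0$, the last term in (15) is at most $\xi_0/2$, and so $\sqrt\zeta\ge1/16$. □

We first consider methods that can read all the data. A *program* is a tree of instructions. Each instruction produces an input coefficient, an arbitrary real constant, the sum, difference, product or quotient of two earlier results, or the square root of a nonnegative earlier result. After each instruction, the program branches on the sign of the result. A leaf designates some of the results as the output.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $m\ge1$. Every program that computes a terminal point for all ordered instances of (IVMOP) with parameters $n,m,\kappa$ executes at least $\log_{12}\ln\kappa-C_0$ instructions on some instance with diagonal Hessians.*

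**Proof.** We may assume that $\ell:=\ln((\kappa-1)/64)\ge1$. Take (14) with $Q=0$ and $v_0:=\theta^{-3}\in[1,e^\ell]$. The Hessians are diagonal with condition numbers at most $\kappa$, and every input coefficient is an affine function of $v_0$. Suppose that at most $N$ instructions are executed on this family. Append four instructions that compute $z^2$, $z^3$, $\varphi:=v_0z^3$ and $\varphi-9$ from the output coordinate $z$. By Lemma 6, $2^{-24}\le\varphi\le8$.

The family follows at most $3^N$ paths. On each path, replace every instruction whose result has sign zero by the constant $0$. The $j$-th instruction then gives an equation $E_j$ of degree at most two for its result $v_j$; for instance, $v_jv_b=v_a$ for a quotient and $v_j^2=v_a$ for a square root. By Theorem 2(i), the system
$$E_1,\ \dots,\ E_j,\quad v_j=0\tag{16}$$
has at most $2^j$ isolated solutions $(v_0,\dots,v_j)\in\mathbb C^{j+1}$. Let $Z$ be the set of numbers $\ln|v_0|$ arising from such solutions with $v_0\ne0$, over all $j$ and all paths. Then $|Z|<32\cdot6^N$. Hence, some $s_0\in[0,\ell]$ has distance at least
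$$R:=\frac{\ell}{64\cdot6^N}$$
from $Z$. Consider the path followed for $v_0=e^{s_0}$, and put $v_0(s):=e^s$ on the strip $\Sigma:=\{s\in\mathbb C:|\operatorname{Re}s-s_0|<R\}$.

We claim that every nonzero result $v_j$ extends from $s_0$ to a holomorphic function on $\Sigma$ that satisfies $E_j$, has no zeros, and has period $2\pi\mathrm i\,2^j$. We argue by induction. Divisors have no zeros by the induction hypothesis. A function without zeros on a strip has a holomorphic square root without zeros, whose period is at most doubled. It remains to exclude a zero $s_1\in\Sigma$ of $v_j$ for the other instructions.

At the point $(v_0(s_1),\dots,v_j(s_1))$, the Jacobian of $E_1,\dots,E_j$ with respect to $v_1,\dots,v_j$ is triangular with nonzero diagonal. Therefore, near this point, the solutions of $E_1,\dots,E_j$ form exactly the curve $s\mapsto(v_0(s),\dots,v_j(s))$. Since $v_j(s_0)\ne0$, the zeros of $v_j$ are isolated. The point is thus an isolated solution of (16), and $\operatorname{Re}s_1\in Z$. This contradiction proves the claim.

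In particular, $z(s)$ has no zeros, and $\varphi(s)=e^sz(s)^3$ omits $0$ and $9$ on $\Sigma$. Theorem 2(ii), applied to $\varphi/9$, and the Schwarz lemma give an absolute constant $C_1\ge1$ such that
$$|\varphi(s)-\varphi(s_0)|\le C_1|s-s_0|/R\qquad\text{for }|s-s_0|\le R/2.$$
Let $s$ run vertically from $s_0$ to $s_0+2\pi\mathrm i\,2^{N+4}$. Then $z(s)$ describes a closed curve with some winding number $k$ about $0$. The winding number of $\varphi(s)$ is $2^{N+4}+3k$, which is nonzero. However, if $R>2^{24}C_1\cdot2\pi\,2^{N+4}$, then $|\varphi(s)-\varphi(s_0)|<\varphi(s_0)$ along the segment, so the winding number is zero. Hence, $R=O(2^N)$, that is, $\ell=O(12^N)$. □

We next allow arbitrary computations, but restrict the access to the Hessians. An *oracle method* is deterministic, is given $n,m,\kappa$ and all $g_i,c_i$, and may ask two kinds of queries:

- a *product* $(i,v)\mapsto A_iv$;
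- a *solve* $(\lambda,v)\mapsto A_\lambda^{-1}v$, where $\lambda\in\Delta_p$.

For fixed $m$ and $\kappa$, the method has *type* $(K,Q)$ if, on every ordered instance in every dimension, it returns a terminal point after at most $Q\ge1$ queries, and its solves involve at most $K$ distinct weight vectors. With its sweeps regarded as solves, Algorithm 1 has type $(K,Q)$ for $K=\log_2\log_2\kappa+O(m)$ and $Q=O(mK)$.

**Lemma 7.** *Let $V_0,\dots,V_N$ be mutually orthogonal subspaces of $\mathbb R^n$. Suppose that each $A_i$ is block tridiagonal with respect to them, and is a prescribed multiple of the identity on the orthogonal complement of their sum. Call the blocks between $V_{j-1}$ and $V_j$ the $j$-th link. If $v$ is orthogonal to $V_j,\dots,V_N$, then $A_iv$ is determined by $V_0,\dots,V_j$, the first $j$ links, and the diagonal blocks on $V_0,\dots,V_{j-1}$. The same holds for $A_\lambda^{-1}v$ if the $j$-th link of $A_\lambda$ vanishes.*

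**Proof.** Write $v=v'+v''$, where $v'$ is the projection onto $V_0\oplus\dots\oplus V_{j-1}$. Then $v''$ is orthogonal to all the subspaces, so the matrices act on it as prescribed scalars. The vector $A_iv'$ involves only the listed blocks. If the $j$-th link of $A_\lambda$ vanishes, then $V_0\oplus\dots\oplus V_{j-1}$ is invariant under $A_\lambda$. □

Lemma 7 lets us build an instance while the method runs. We fix a subspace $V_0$ containing all the $g_i$, and take $n\ge N+\sum_j\dim V_j$. At the $j$-th query, we choose $V_j$ orthogonal to the earlier subspaces and to all the vectors queried so far. We then fix the diagonal blocks on $V_{j-1}$ and the $j$-th link, making this link vanish in $A_\lambda$ if the query is a solve with weights $\lambda$. The answers are consistent with every completion of the instance. Unused links are completed as if for products; in particular, the limits $K$ and $Q$ apply throughout the construction.

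**Theorem 5.** *Every oracle method of type $(K,Q)$ satisfies the following:*

*(i) $12^{K+1}\ln\big(64(Q+1)\big)>\ln\kappa$.*

*(ii) If $\kappa\ge5$, then $K\ge m$, however large $Q$ is.*

*In particular, if $\kappa\ge5$ and $Q$ is bounded by a fixed polynomial in $K$, then $K=\Omega(m+\log\log\kappa)$.*

**Proof.** (i) We use (14), with $V_0$ spanned by the directions of $z$ and $x_0$, and $V_j$ by that of $x_j$. Let $\lambda_1$ and $\lambda_2$ denote the total weights of the copies of $f_1$ and $f_2$. Choosing $a_j,b_j$ fixes the $j$-th link and the diagonal blocks on $V_{j-1}$. The link vanishes in $A_\lambda$ when $\lambda_1a_j=\lambda_2b_j$. The parameter $\theta$ occurs only in the diagonal block on $V_Q$, so it influences no answer.

We maintain an interval $W$ such that the links chosen so far satisfy the hypothesis of Lemma 6 for all $\theta=e^{-s}$ with $s\in W$. Initially, $W=[0,\ell]$, where $\ell:=2\cdot12^K\ln P$. For a product, take $a_j=Pe^{2\ell}$ and $b_j=0$. For a solve with a weight vector used before, repeat the earlier coefficients.

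For a new weight vector, put $s_\lambda:=\ln(\lambda_1/\lambda_2)\in[-\infty,\infty]$. Replace $W$ by its last twelfth if $s_\lambda$ lies to the left of its midpoint, and by its first twelfth otherwise. The new interval $[s',s'']$ has length $h\ge2\ln P$ and distance at least $5h$ from $s_\lambda$. There are two cases.

*Case 1:* $s_\lambda<s'$. Take $a_j=Pe^{2s''}$ and $b_j=a_je^{s_\lambda}$. For $s\in W$, we have $a_je^{-2s}\ge P$ and $b_je^{-3s}\le Pe^{2h-5h}\le1/P$.

*Case 2:* $s_\lambda>s''$. Take $b_j=Pe^{3s''}$ and $a_j=b_je^{-s_\lambda}$. For $s\in W$, we have $b_je^{-3s}\ge P$ and $a_je^{-2s}\le Pe^{3h-5h}\le1/P$.

All the $a_j,b_j$ are at most $Pe^{3\ell}$. Hence, the condition numbers are at most $6P^2e^{3\ell}\le P^{12^{K+1}}$. If (i) failed, every $s$ in the final interval would give an admissible instance, and the method would return the same point for all of them. The endpoints of this interval give two values of $\theta$ with ratio at least $P^2>512$. This contradicts Lemma 6.

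(ii) Suppose that $K<m$, and put $N:=Q+1$. Consider the complete $p$-ary rooted tree of depth $N$. Given $d_0,\dots,d_N\in\{1,2\}$ and $\pi^{(1)},\dots,\pi^{(N)}\in\Delta_p\cup\{0\}$, define a symmetric matrix $J(\lambda)$, $\lambda\in\Delta_p$, indexed by the nodes. Its diagonal entries at depth $j$ equal $d_j$. The entry joining a node of depth $j-1$ to its $i$-th child is $(\lambda_i-\pi_i^{(j)})/6$. All other entries vanish.

The off-diagonal part has the form $L+L^T$, where $L$ has orthogonal columns, and the column of a node of depth $j-1$ has norm $\beta_j:=\|\lambda-\pi^{(j)}\|/6\le1/4$. Therefore,
$$\tfrac12I\preceq J(\lambda)\preceq\tfrac52I,\qquad\|J(\lambda)-J(\lambda')\|\le\tfrac13\|\lambda-\lambda'\|.$$
Hence, the diagonal entry $S(\lambda)$ of $J(\lambda)^{-1}$ at the root lies in $(0,2]$ and is $2$-Lipschitz. Elimination from the leaves gives
$$S(\lambda)=1/r_0,\qquad r_N=d_N,\qquad r_{j-1}=d_{j-1}-\beta_j^2/r_j\in[\tfrac12,2].$$
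If $\lambda=\pi^{(j)}$, then $r_{j-1}=d_{j-1}$, so $S(\lambda)$ does not depend on the later parameters. Suppose also that $\|\lambda-\pi^{(l)}\|\ge\rho$ for all $l<j$, where $\rho\le1$. Each step of the recursion multiplies a change of $r_l$ by at least $\beta_l^2/4$ in modulus. Thus, the two choices of $d_{j-1}$ give values $S$ and $S'$ with
$$|S-S'|\ge\tfrac14(\rho/12)^{2N}.\tag{17}$$

Define $\rho_1:=1/p$ and, for $k\in\mathscr I_m$,
$$\eta_k:=\frac1{48}\Big(\frac{\rho_k}{12}\Big)^{2N},\qquad M_k:=\frac{3(m+1)}{\eta_k},\qquad\rho_{k+1}:=\frac{\eta_k}{14mM_k}.$$
The sequence $\rho_k$ is decreasing. Write $u=(y,\xi,x^1,\dots,x^m,w)$, where $y\in\mathbb R^p$, $\xi\in\mathbb R^m$, each $x^l$ is indexed by the tree, and $w$ collects the remaining coordinates. Let $J_i$ be the value of $J$ at the $i$-th vertex of $\Delta_p$. For $i\in\{2k-1,2k\}$, put
$$\begin{aligned}f_i(u):={}&(-1)^{i+1}M_k(\xi_k-x^k_{\rm root})-y_i-\sum_{l=1}^m\xi_l\\&+\frac12\Big(\|y\|^2+\|\xi\|^2+\|w\|^2+\sum_{l=1}^m\langle J_ix^l,x^l\rangle\Big).\end{aligned}$$
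The condition numbers are at most $5$. Since $J$ is affine, the point $u(\lambda)$ has $y=\lambda$, and its value of $\xi_k-x^k_{\rm root}$ is
$$\Lambda_k(\lambda):=1-M_k(\lambda_{2k-1}-\lambda_{2k})\big(1+S(\lambda)\big).$$
This function is $7M_k$-Lipschitz on $\Delta_p$. Moreover, $y_i+\sum_l\xi_l-\|u\|^2/4\le m+1$ for all $u$. Hence, if $u(\lambda)$ is terminal, then
$$|\Lambda_k(\lambda)|\le(m+1)/M_k=\eta_k/3,\qquad k\in\mathscr I_m.\tag{18}$$

Let $V_0$ be spanned by the directions of $y$, $\xi$ and the roots, and $V_j$ by the nodes of depth $j$ in the $m$ trees. At the $j$-th query, take $\pi^{(j)}=0$ for a product and $\pi^{(j)}=\lambda$ for a solve with weights $\lambda$. If this is the first use of the $k$-th distinct weight vector $\lambda^k$, choose $d_{j-1}$ to maximize $|\Lambda_k(\lambda^k)|$. Set all other $d_j$ equal to $1$. A correct output has the form $u(\hat y)$, where $\hat y\in\Delta_p$ is its $y$-component. We treat $(\hat y,0)$ as one additional solve. Altogether, at most $K+1\le m$ distinct weight vectors occur.

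We claim that, for each $\lambda^k$, there is an $l\le k$ with
$$|\Lambda_l(\lambda^k)|\ge\Big(1-\frac k{2m}\Big)\eta_l.\tag{19}$$
We use induction on $k$.

*Case 1:* $\|\lambda^k-\lambda^{k'}\|\le\rho_k$ for some $k'<k$. Take the index $l\le k'$ associated with $\lambda^{k'}$. The values of $\Lambda_l$ at the two points differ by at most $7M_l\rho_{l+1}=\eta_l/(2m)$, which gives (19).

*Case 2:* All the earlier weight vectors are farther than $\rho_k$ from $\lambda^k$. Since $\|\lambda^k\|\ge1/\sqrt p\ge\rho_k$, inequality (17) applies and gives $|S-S'|\ge12\eta_k$. Put $t:=M_k(\lambda^k_{2k-1}-\lambda^k_{2k})$. If both $|1-t(1+S)|$ and $|1-t(1+S')|$ were smaller than $\eta_k$, we would have $t>1/6$ and $t|S-S'|<2\eta_k$, a contradiction. Thus, (19) holds with $l=k$.

Applied to $\hat y$, the claim gives $|\Lambda_l(\hat y)|\ge\eta_l/2$ for some $l$. This contradicts (18). □

## 5. Illustrative Examples

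The first example shows where the double logarithm comes from. It is the case $Q=0$ of (14) with the term $\|u\|^2/P$ omitted, so that everything can be computed by hand. Its two parabolas are those of Menaechmus's construction of cube roots.

**Example 1.** Let $f_1=z^2-x$ and $f_2=Bx^2-z$, where $B\ge2$. For $\lambda>0$ and $t:=\lambda_2/\lambda_1$, the point $u(\lambda)$ has $x=1/(2Bt)$ and $z=t/2$. It satisfies $f_1,f_2\le0$ exactly when
$$\tfrac12\le Bt^3\le2.$$
Here, $T_1(\lambda)=(2B\lambda_2)^{-1/2}$ and $T_2(\lambda)=(2\lambda_1)^{-1/2}$. Iteration (2) becomes $t_{s+1}=(Bt_s)^{-1/2}$ with $t_0=1$, so $Bt_s^3=B^{(-1/2)^s}$. The weights are therefore suitable exactly when $s\ge\log_2\log_2B$.

The second example shows that "locally effective" cannot be replaced by "effective" in Theorem 3 when the endpoints cross. For related instances of irrationality in polynomial optimization, see [27].

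**Example 2.** For $u=(x,y)$, let $\mathcal H_k(u):=[F_k(u)\vee\|u\|^2/4]$, $k=1,2,3$, where
$$F_k:=a_k(x^2-y)+(y^2-2x)-b_k(xy-2),\qquad(a_k,b_k)=(1,1),\ (2,1),\ (2,2).$$
Each $F_k$ is strictly convex and vanishes at $\bar u:=(\alpha,\alpha^2)$, where $\alpha:=\sqrt[3]2$. Their combination with the positive weights $2-\alpha^2$, $\alpha^2-\alpha$ and $\alpha-1$ has zero gradient at $\bar u$. Hence, $\bar u$ is the only point at which all the $F_k$ are nonpositive.

We have $\mathcal H_k(0)=[0,2b_k]$ and $\|\bar u\|^2/4<2$. Thus, $\bar u$ is the only nonzero point with $\mathcal H(u)\preceq_3\mathcal H(0)$, and it is the only effective solution with this property. Although the data are rational, $\bar u$ cannot be obtained from rational numbers by arithmetic operations and square roots.

## 6. Conclusions and Future Research Directions

For IVMOPs spanned by strictly convex quadratics, conjugate directions reach an exact critical point that is at least as good as the starting point, without a common conjugate basis. The single sweep of Hestenes and Stiefel is replaced by $\log_2\log_2\kappa+O(m)$ sweeps. Theorem 4 shows that the dependence on $\kappa$ is optimal for arithmetic with square roots. Theorem 5 shows that both terms have the optimal order for deterministic oracle methods whose number of queries is polynomial in their number of weight vectors.

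The analysis assumes exact arithmetic and does not address rounding errors or bit complexity. Theorem 5 treats the linear solver as a black box and requires the dimension to exceed the number of queries. It would be of interest to determine the leading constants, to decide whether randomization reduces the number of weight vectors, and to treat linear constraints and positive semidefinite Hessians.
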